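# Corner Polyhedra with Few Extra Integer Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A system of linear inequalities in $n$ integer variables with no solution has an insoluble subsystem of at most $2^n$ inequalities. This paper treats systems with a finite number $k$ of solutions. For $0<\varepsilon\le 1$, some subsystem of at most $50(50/\varepsilon)^n$ inequalities has at most $(1+\varepsilon)^n k$ solutions, however large $k$ may be. Some subsystem of at most $(k^{1/n}+10)^n$ inequalities has exactly the original solutions. Both results come from a partition of any finite set of integer points into a singly exponential number of parts whose convex hulls have small covering radius.

## 1. Integer Programming Background

Let $S$ be a finite index set, and consider the problem, with real data,

$$\text{Minimize } a_0x \quad\text{subject to}\quad a_ix\le b_i\ \ (i\in S),\quad x\in\mathbb Z^n. \tag{1.1}$$

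For $I\subseteq S$ put

$$X(I)=\{x\in\mathbb Z^n \mid a_ix\le b_i,\ i\in I\}.$$

Square brackets denote convex hulls. In the terms of Bell [5], $[X(S)]$ is the integer polyhedron and $[X(I)]$ is a *generalized corner polyhedron* of order $|I|$. Theorem 3.4 of [5] says that if $X(S)$ is empty, then so is $X(I)$ for some $I$ with $|I|\le 2^n$. This was also found by Doignon [12] and Scarf [20].

Later work has dealt with problems that have solutions. Let $c(n,k)$ be the least number such that, whenever $|X(S)|=k$, some $I$ of at most that size has $X(I)=X(S)$. Bell [6] obtained $c(n,k)\le(k+2)^n$, and Aliev, Bassett, De Loera and Louveaux [1] obtained $O(2^nk)$. The best published general estimates are

$$c(n,k)\le 2^nk\,e^{-\Omega(\log^{1/7}k)}\qquad\text{and}\qquad c(n,k)\le(3n)^{5n}k^{\frac{n-1}{n+1}}. \tag{1.2}$$

The first is due to Chestnut, Hildebrand and Zenklusen [8], and the second to Averkov, González Merino, Paschke, Schymura and Weltge [3]. Throughout the range $\log k=O(n^2)$, neither is better than $(2-o(1))^nk$. One can also ask for an approximate conclusion, as Bárány, Katchalski and Pach [4] did for volume. Dillon [11] has discrete results of that type for boxes.

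Two results will be proved, for every $n\ge1$.

* If $X(S)$ is finite and $0<\varepsilon\le1$, then some $I$ satisfies
$$|I|\le 50(50/\varepsilon)^n,\qquad |X(I)|\le(1+\varepsilon)^n|X(S)|$$
(Theorem 4.4). For $n\ge2$, at least $(8\varepsilon)^{-(n-1)/2}$ constraints can be necessary (Proposition 4.5).
* For every $k\ge0$, $\ c(n,k)\le(k^{1/n}+10)^n$ (Corollary 4.2).

The second result replaces the factor $2^n$ in (1.2) by $(1+o(1))^n$ whenever $k^{1/n}\to\infty$. If also $\log k=o(n^2)$, it matches the known lower bound up to a factor $e^{o(n)}$.

The main tool is Theorem 3.4 below. It splits any finite subset of $\mathbb Z^n$ into at most $(e(\lambda+\frac12))^n$ parts of covering radius at most $1/\lambda$. The closest earlier results are the subspace flatness theorems of Kannan and Lovász [16], Reis and Rothvoss [19], and their successors [18, 23]. Applied repeatedly, they give such a partition with $(L_n(\lambda+1))^n$ parts, where $L_n$ is the subspace flatness constant. Since $L_n$ is at least of order $\log n$ [16], that bound is not singly exponential. Those theorems are not used here.

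## 2. Generalized Corner Polyhedra with $k$ Points

Call a finite set $A\subseteq\mathbb Z^n$ *lattice-convex* if $A=[A]\cap\mathbb Z^n$. Its *vertices* are those of $[A]$, and its other points are its *non-vertices*.

The following properties of $c(n,k)$ are known. The first is the Doignon–Bell–Scarf theorem, and the others come from Theorems 3, 4 and 2 of [3] respectively.

**Proposition 2.1.**

i) $c(n,0)=2^n$.

ii) $c(n,k)\le\lfloor (k+1)/2\rfloor(2^n-2)+2^n$.

iii) $c(n,k)\ge\lfloor (k/(2n))^{1/(n+1)}\rfloor^{\,n-1}$ for $k\ge1$.

iv) Some lattice-convex set has at least $c(n,k)$ vertices and at most $k$ non-vertices.

For $\lambda>0$, call a finite nonempty set $A\subseteq\mathbb Z^n$ *$\lambda$-covering* if every translate of $\lambda^{-1}[A]$ lying in the affine hull of $A$ contains an integer point. Equivalently, $[A]$ has covering radius at most $1/\lambda$ in its own affine lattice. A single point is $\lambda$-covering for every $\lambda$.

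The next lemma is the standard comparison of lattice points with volume.

**Lemma 2.2.** Let $A$ be $\lambda$-covering, with $\lambda>1$ and dimension $d\ge1$. Then the relative interior of $[A]$ contains at least $\left(\frac{\lambda-1}{\lambda+1}\right)^d|A|$ integer points.

*Proof.* It may be assumed that $d=n$. Put $Q=[A]$ and $\delta=1/\lambda$. Since $\mathbb Z^n+\delta Q=\mathbb R^n$, the set $\delta Q$ contains a measurable fundamental domain $\Omega$ of $\mathbb Z^n$.

The sets $x+\Omega$, for $x\in A$, are disjoint subsets of $(1+\delta)Q$. Hence $|A|\le(1+\delta)^n\operatorname{vol}Q$.

The sets $x-\Omega$, for $x\in\mathbb Z^n$, tile space. If $x-\Omega$ meets $(1-\delta)\operatorname{int}Q$, then $x\in\operatorname{int}Q$. Hence $Q$ has at least $(1-\delta)^n\operatorname{vol}Q$ interior integer points. ||

Exact and approximate counts will be linked by passing to a random sublattice, a device familiar from lattice algorithms [9]. For a prime $p$, choose $(u,u_0)$ uniformly from $\{0,\dots,p-1\}^{n+1}$ and put

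$$Y_p=\{x\in\mathbb Z^n\mid ux\equiv u_0 \pmod p\}.$$

This set is either empty or an image of $\mathbb Z^n$ under a nonsingular affine map.

**Lemma 2.3.** Each integer point lies in $Y_p$ with probability $1/p$. Two distinct points of a lattice-convex set of size at most $p$ both lie in $Y_p$ with probability $1/p^2$.

*Proof.* The first statement is clear. The two points are not congruent modulo $p$, since otherwise the segment joining them would contain at least $p+1$ integer points. They therefore impose independent linear conditions on $(u,u_0)$. ||

## 3. The Structure of a Finite Set of Integer Points

A set of integer points will be studied through the polynomials having those points as exponents. A minimization problem for these polynomials turns out to have a unique solution. Either that solution has a continuous symmetry, which gives a direction in which to slice the set, or the set is $\lambda$-covering.

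The quantity minimized is a finite-dimensional analogue of functionals used in K-stability [7, 13]. The use of the summation formula and of a basis common to two filtrations to prove uniqueness also comes from that subject; see Xu and Zhuang [22]. Ambro and Ito [2] have related vanishing orders on a torus to the geometry of numbers.

Let $T=(\mathbb C\setminus\{0\})^n$, with coordinates $w$ and identity element $\mathbf 1$. A *polynomial* will mean a nonzero Laurent polynomial in $w$. For polynomials $s=(s_1,\dots,s_N)$ and a vector $t\ge0$, write

$$|s|^{-2t}=\prod_i|s_i|^{-2t_i}.$$

A function is *integrable at* $\zeta\in T$ if it is Lebesgue integrable on some neighbourhood of $\zeta$. Four published results are needed.

**Proposition 3.1.**

i) Given $s$, there are finitely many triples $(Z_j,m_j,\alpha_j)$, with $Z_j$ a proper closed subvariety of $T$, $m_j\in\mathbb Z_{\ge0}^N$ and $\alpha_j>0$, which have two properties. First, $|s|^{-2t}$ is integrable at $\zeta$ if and only if $m_jt<\alpha_j$ for every $j$ with $\zeta\in Z_j$. Second, if $\zeta\in Z_j$, the polynomial $f$ vanishes on $Z_j$, $\eta\ge0$ and $m_jt+\eta\ge\alpha_j$, then $|f|^{-2\eta}|s|^{-2t}$ is not integrable at $\zeta$.

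ii) Suppose $|s|^{-2t}$ is integrable at $\zeta$, and $s^\nu\to s$ within a fixed finite-dimensional space of polynomials. If $0<\kappa<1$, then $|s^\nu|^{-2\kappa t}$ is integrable at $\zeta$ for all large $\nu$.

iii) Let $f_1,\dots,f_r$ be polynomials, $\eta>0$, and $t$ rational. Then $(\max_l|f_l|)^{-2\eta}|s|^{-2t}$ is integrable at $\zeta$ if and only if $\prod_l|f_l|^{-2\eta_l}\,|s|^{-2t}$ is integrable at $\zeta$ for some $\eta_l\ge0$ with sum $\eta$.

iv) Let $\varphi$ be plurisubharmonic on $T$ and let $\eta>0$. Let $\omega$ be a smooth $\bar\partial$-closed $(0,1)$-form with compact support and $\int|\omega|^2e^{-\varphi}<\infty$. Then $\bar\partial g=\omega$ has a solution with
$$\int_T|g|^2e^{-\varphi}(1+|w|^2)^{-\eta}<\infty.$$

Part (i) is the integrability test on a log resolution [17, §9.3.D]. There $Z_j$ is the image of a divisor, $m_j$ lists the orders of the $s_i$ along that divisor, and $\alpha_j-1$ is the order of the Jacobian. Part (ii) is semicontinuity [10, Theorem 0.2]. Part (iii) follows at once from the summation formula for multiplier ideals [15, 21]. Part (iv) is Hörmander's estimate [14, Theorem 4.2.6] on the pseudoconvex set $T$.

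Fix $\lambda>0$ and a set $A\subseteq\mathbb Z^n$ of $N\ge1$ points. Let $W$ be the complex span of the monomials $w^x$, $x\in A$. A *weighted basis* $(s,\xi)$ consists of a basis $s_1,\dots,s_N$ of $W$ and real weights $\xi_i\ge0$. Its *filtration* is the family of subspaces

$$W_r=\operatorname{span}\{s_i\mid\xi_i\ge r\},\qquad r\ge0.$$

Define its *cost* and its *value*, either of which may be infinite, by

$$\gamma(s,\xi)=\sup\{t\xi\mid t\ge0,\ |s|^{-2t}\text{ is integrable at }\mathbf 1\},$$

$$\Phi(s,\xi)=e^{\lambda\gamma(s,\xi)}\sum_ie^{-\xi_i}.$$

Let $\Phi(A)$ be the infimum of the values. It is unchanged by integer translations and unimodular transformations of $A$. For $n=0$ put $\Phi(A)=1$.

For fixed $s$, the cost is convex in $\xi$. Finite cost requires $\xi_i=0$ whenever $s_i(\mathbf 1)\ne0$, and every basis has at least one such member.

**Lemma 3.2.**

i) Cost and value depend only on the filtration.

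ii) $1\le\Phi(A)\le\left(e(\lambda+\tfrac12)\right)^n$.

iii) Exactly one filtration has value $\Phi(A)$.

*Proof.* i) A filtration determines the weights with their multiplicities, so only the cost needs attention. Assume $\xi\ne0$ and put $\rho=\max_{\xi_i>0}|s_i|^{1/\xi_i}$. The first step is to show that

$$\gamma(s,\xi)=\sup\{\eta>0\mid\rho^{-2\eta}\text{ is integrable at }\mathbf 1\}. \tag{3.1}$$

Members of weight zero can be omitted on both sides. If a member of positive weight is nonzero at $\mathbf 1$, both sides are infinite. Otherwise both sides are nondecreasing and homogeneous of degree one in the positive weights. By rational approximation and scaling, it is then enough to treat $\xi_i=1/q_i$ with positive integers $q_i$. That case is Proposition 3.1(iii), with $f_i=s_i^{q_i}$ and no further factor.

Now let $(s',\xi')$ have the same filtration, and let $\rho'$ be its function. Each $s'_j$ is a combination of those $s_i$ with $\xi_i\ge\xi'_j$. Hence $|s'_j|\le C\rho^{\xi'_j}$ near $\mathbf 1$. By symmetry, $\rho$ and $\rho'$ are within constant factors of each other there, and (3.1) shows that the costs agree.

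ii) The lower bound holds because some weight is zero whenever the cost is finite.

For the upper bound, filter $W$ by order of vanishing at $\mathbf 1$, and take an adapted basis with orders $o_i$. Its members of order $j$ have linearly independent leading forms, so there are no more of them than there are monomials of degree $j$. For $\xi_i=\tau o_i$ with $\tau>0$, this gives

$$\sum_ie^{-\xi_i}\le(1-e^{-\tau})^{-n}.$$

Since $|s_i|\le C|w-\mathbf 1|^{o_i}$ near $\mathbf 1$, integrability of $|s|^{-2t}$ forces $\sum t_io_i<n$. The cost is therefore at most $\tau n$. With $e^\tau=1+1/\lambda$, the value is at most the $n$-th power of

$$\frac{(\lambda+1)^{\lambda+1}}{\lambda^\lambda}=\exp\Big(1+\int_\lambda^{\lambda+1}\log y\,dy\Big)\le e(\lambda+\tfrac12).$$

iii) Give $W$ a Hermitian inner product. By (i), only orthonormal bases need be considered, and these form a compact set. By Proposition 3.1(ii), the cost is lower semicontinuous in $(s,\xi)$.

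Parts (i) and (ii) of that proposition, with compactness of the unit sphere, also give a $t_0>0$ such that $|f|^{-2t_0}$ is integrable at $\mathbf 1$ for every unit vector $f\in W$. Hence $\Phi(s,\xi)\ge\exp(\lambda t_0\max_i\xi_i)$. It follows that the infimum is attained.

Any two filtrations of a finite-dimensional space have a common adapted basis. Two optimal filtrations may thus be written $(s,\xi)$ and $(s,\xi')$. Convexity of the cost and the Cauchy–Schwarz inequality give

$$\Phi\big(s,\tfrac12(\xi+\xi')\big)\le\sqrt{\Phi(s,\xi)\,\Phi(s,\xi')}=\Phi(A).$$

Equality must hold, so $\xi_i-\xi'_i$ is independent of $i$. A member that is nonzero at $\mathbf 1$ has weight zero in both, so $\xi=\xi'$. ||

**Lemma 3.3.** Let $n\ge1$. Either $A$ is $\lambda$-covering, or, after a unimodular change of coordinates, the nonempty slices

$$A_h=\{x\in\mathbb Z^{n-1}\mid(x,h)\in A\}$$

satisfy $\sum_h\Phi(A_h)\le\Phi(A)$.

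*Proof.* Let $(s,\xi)$ be optimal. Take the triples of Proposition 3.1(i), keeping only those with $\mathbf 1\in Z_j$. Then

$$\gamma(s,\xi)=\max\{t\xi\mid t\ge0,\ m_jt\le\alpha_j\text{ for all }j\}.$$

Linear programming duality gives $y\ge0$ with $\sum y_jm_j\ge\xi$ and $\sum y_j\alpha_j=\gamma(s,\xi)$.

For any $y'\ge0$, the weights $\sum y'_jm_j$ have cost at most $\sum y'_j\alpha_j$. Optimality therefore implies that $\xi=\sum y_jm_j$, and that $y$ minimizes

$$\lambda\sum_jy_j\alpha_j+\log\sum_i\exp\Big(-\sum_jy_jm_{ji}\Big)$$

over the non-negative orthant. Put $t_i=e^{-\xi_i}/(\lambda\sum_le^{-\xi_l})$. This definition and the first-order conditions give

$$t>0,\qquad\sum_it_i=\frac1\lambda,\qquad m_jt\le\alpha_j\ \text{ with equality if }y_j>0. \tag{3.2}$$

Let $H$ be the intersection of those $Z_j$ with $y_j>0$, and let $H=T$ if $y=0$. There are two cases.

**Case 1: $H$ is infinite.** Take $\zeta\in H$. If $|s|^{-2t'}$ is integrable at $\zeta$, then

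$$t'\xi=\sum_jy_j\,m_jt'\le\sum_jy_j\alpha_j=\gamma(s,\xi).$$

The polynomials $s_i(\zeta w)$ form a basis of $W$. By the last display, this basis with the weights $\xi$ is also optimal. By uniqueness, the substitution $w\mapsto\zeta w$ preserves every $W_r$.

The elements of $T$ that preserve every $W_r$ thus form an infinite algebraic subgroup. Such a group contains a one-dimensional subtorus. After a unimodular change of coordinates, that subtorus is $\{(1,\dots,1,\zeta_n)\}$.

Each $W_r$ is a direct sum of eigenspaces of this subtorus. By Lemma 3.2(i), the optimal basis may therefore be taken in the form

$$s_i=w_n^{h_i}\,\tilde s_i(w_1,\dots,w_{n-1}).$$

The $\tilde s_i$ with $h_i=h$, together with their weights $\xi_i$, form a weighted basis for $A_h$. Its cost is at most $\gamma(s,\xi)$. Indeed, $|w_n|$ is bounded above and below near $\mathbf 1$, so by Fubini's theorem an integrable exponent vector for the slice remains integrable when extended by zeros. Consequently

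$$\sum_h\Phi(A_h)\le\sum_he^{\lambda\gamma(s,\xi)}\sum_{h_i=h}e^{-\xi_i}=\Phi(A).$$

**Case 2: $H$ is finite.** Fix $z\in\mathbb R^n$. An integer point will be found in $z+\lambda^{-1}[A]$.

List generators $f_1,\dots,f_r$ for the ideals of all those $Z_j$ with $y_j>0$. Each $f_l$ vanishes on one of these varieties, and $\mathbf 1$ is an isolated common zero of the $f_l$.

Let $0<\eta<1$. Choose $0<\kappa\le\eta$ with $\kappa\alpha_j\le\eta/r$ for all $j$, and a rational vector $t'$ with $(1-\kappa)t_i\le t'_i<t_i$. Put

$$\psi=\Big(\max_l|f_l|\Big)^{-2\eta}|s|^{-2t'}.$$

By (3.2), $m_jt'<\alpha_j$ for all $j$. Hence $|s|^{-2t'}$ is integrable on some neighbourhood $U$ of $\mathbf 1$. If $U$ is small, $\psi$ is locally integrable on $U\setminus\{\mathbf 1\}$.

On the other hand, $\psi$ is not integrable at $\mathbf 1$. To see this, take any $\eta_l\ge0$ with sum $\eta$. Some $\eta_l$ is at least $\eta/r$, and the corresponding $f_l$ vanishes on a $Z_j$ with $y_j>0$. Then

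$$m_jt'+\eta_l\ge(1-\kappa)\alpha_j+\eta/r\ge\alpha_j.$$

The other generators are bounded near $\mathbf 1$, so parts (i) and (iii) of Proposition 3.1 give the assertion.

Let $\chi$ be smooth, equal to $1$ near $\mathbf 1$, and compactly supported in $U$. Apply Proposition 3.1(iv) to $\omega=\bar\partial\chi$ with the plurisubharmonic weight

$$\varphi=-\log\psi+2\sum_{i=1}^n(z_i+1)\log|w_i|.$$

The solution $g$ is holomorphic near $\mathbf 1$. It vanishes at $\mathbf 1$, because $e^{-\varphi}$ is not integrable there. Thus $F=\chi-g$ is holomorphic on $T$, and $F(\mathbf 1)=1$.

Let $Q_0$ be the Minkowski sum of the standard simplex and the convex hull of all exponents occurring in the $f_l$. It does not depend on $\eta$. Put

$$Q=z+\Big(\sum_it'_i\Big)[A]+\eta Q_0,$$

let $h_Q$ be its support function, and write $v=(\log|w_1|,\dots,\log|w_n|)$. Bounding each polynomial by a constant times its largest monomial gives

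$$e^{\varphi}(1+|w|^2)^\eta\le C\,|w_1\cdots w_n|^2e^{2h_Q(v)}.$$

The estimate for $g$ and the compact support of $\chi$ now imply

$$\int_T|F|^2e^{-2h_Q(v)}|w_1\cdots w_n|^{-2}<\infty.$$

Take $x\in\mathbb Z^n$ such that $w^x$ occurs in the Laurent series of $F$. Parseval's identity in the angular variables gives

$$\int_{\mathbb R^n}e^{2(xv-h_Q(v))}\,dv<\infty.$$

If $x$ were outside $Q$, the exponent would be positive on an open cone and the integral would diverge. Hence $Q$ contains an integer point.

As $\eta\to0$, the sets $Q$ converge to $z+\lambda^{-1}[A]$, which therefore contains an integer point. Since $z$ was arbitrary, $A$ is $\lambda$-covering. ||

**Theorem 3.4.** Let $\lambda>0$. Every finite nonempty set $A\subseteq\mathbb Z^n$ can be partitioned into at most $\left(e(\lambda+\frac12)\right)^n$ sets, each of which is

i) the intersection of $A$ with an affine subspace, and

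ii) $\lambda$-covering.

*Proof.* By Lemma 3.2(ii), it is enough to find such a partition with at most $\Phi(A)$ parts. Use induction on $n$, the case $n=0$ being trivial. If $A$ is $\lambda$-covering, one part suffices, and $\Phi(A)\ge1$. Otherwise partition each of the slices in Lemma 3.3. This uses at most $\sum_h\Phi(A_h)\le\Phi(A)$ parts. ||

For a positive integer $\lambda$, the cube $\{1,\dots,\lambda\}^n$ needs $\lambda^n$ parts. Indeed, a subset with two or more points has a nonconstant coordinate whose range is shorter than $\lambda$, so it is not $\lambda$-covering. For $\lambda\ge1$, the base in the theorem is thus correct up to an absolute factor.

## 4. The Number of Constraints Required

**Theorem 4.1.** Let $0<\varepsilon\le1$, and put $\theta=(1+\varepsilon)^n$ and $M=(10/\varepsilon)^n$. A lattice-convex set in $\mathbb Z^n$ with at most $k$ non-vertices has at most $(\theta-1)k+M$ vertices. Consequently

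$$c(n,k)\le(\theta-1)k+M\qquad\text{for all }k\ge0.$$

*Proof.* Let the set have $v\ge1$ vertices and $k'\le k$ non-vertices. Apply Theorem 3.4 with $\lambda=1+2/\varepsilon$, so that $(\lambda+1)/(\lambda-1)=1+\varepsilon$. The number of parts is at most

$$\left(e\left(\tfrac32+\tfrac2\varepsilon\right)\right)^n\le M. \tag{4.1}$$

The parts are lattice-convex. In a part with more than one point, the relative interior points make up a fraction at least $1/\theta$, by Lemma 2.2. All of these are non-vertices of the whole set. Such parts therefore hold at most $\theta k'$ points in total.

The remaining parts are single points, so $v+k'\le\theta k'+M$. The bound on $c(n,k)$ follows from Proposition 2.1(iv). ||

Taking $\varepsilon=0.96$ and keeping the left side of (4.1) gives $c(n,k)\le2(1.96)^nk$ for all $k\ge5^n$. An exponential gain over $2^nk$ is thus present from that point on.

**Corollary 4.2.** For all $n\ge1$ and $k\ge0$,

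$$c(n,k)\le(k^{1/n}+10)^n.$$

If $n\to\infty$ with $k^{1/n}\to\infty$ and $\log k=o(n^2)$, then $c(n,k)=ke^{o(n)}$.

*Proof.* Put $r=k^{1/n}$. For $r\ge10$, take $\varepsilon=10/r$ in Theorem 4.1. Then $M=k$ and $\theta k=(r+10)^n$.

For $r<10$, Proposition 2.1(ii) gives $c(n,k)\le(k+3)2^{n-1}$. This is at most $(2r)^n\le(r+10)^n$ if $k\ge3$, and at most $10^n$ if $k\le2$.

Under the asymptotic hypotheses, the $n$-th root of the lower bound in Proposition 2.1(iii) is $(1-o(1))r$. This proves the last statement. ||

The next lemma applies Theorem 4.1 in a random sublattice.

**Lemma 4.3.** Let $\theta$ and $M$ be as in Theorem 4.1. Let $I\subseteq S$, let $N=|X(I)|$ be finite, and put $k=|X(S)|$. Let $q$ be a positive integer.

i) If $|X(I\setminus\{i\})|\ge N+q$ for every $i\in I$, then
$$|I|\le\tfrac83\big((\theta-1)N/q+M\big).$$

ii) If each constraint of $S$ is violated by at most $q$ points of $X(I)$, then
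$$N-k\le2(\theta-1)k+16qM.$$

*Proof.* i) For $i\in I$, the set $X(I\setminus\{i\})\setminus X(I)$ consists of the integer points of a convex set. It therefore has a lattice-convex subset $B_i$ of size exactly $q$. To obtain one, take the integer points in the hull of $q$ of its members, and keep the first $q$ of these in the order of a generic linear function.

Choose a prime $p$ with $q<p\le2q$. By Lemma 2.3 and inclusion–exclusion, $B_i$ meets $Y_p$ with probability at least

$$\frac qp-\frac{q^2}{2p^2}\ge\frac38.$$

If $B_i$ meets $Y_p$, then constraint $i$ belongs to every subsystem of $I$ having the same solutions in $Y_p$ as $I$ does. By Theorem 4.1, applied in $Y_p$, the number of such $i$ is at most $(\theta-1)|X(I)\cap Y_p|+M$. This is also true when $Y_p$ is empty. Taking expectations gives $\frac38|I|\le(\theta-1)N/p+M$.

ii) Choose a prime $p$ with $4q<p\le8q$, and put $D=X(I)\setminus X(S)$. For each $y\in D$, fix a constraint that $y$ violates, and let $B_y\subseteq D$ be the set of points of $X(I)$ violating it. This set is lattice-convex and has at most $q$ points.

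Let $\Pi$ count the ordered pairs $(y,x)$ of distinct points with $y\in D\cap Y_p$ and $x\in B_y\cap Y_p$. By Lemma 2.3, its expectation is at most $|D|q/p^2\le|D|/(4p)$.

Start with $X(I)\cap Y_p$. For every $y\in D\cap Y_p$ with $|B_y\cap Y_p|\ge2$, impose the constraint fixed for $y$. This removes at most $2\Pi$ points and leaves a set $A$ that is lattice-convex with respect to $Y_p$.

A surviving $y\in D$ is the only point of $A$ violating its constraint, so it is a vertex. All non-vertices of $A$ thus lie in $X(S)\cap Y_p$, and Theorem 4.1 gives

$$|D\cap Y_p|-2\Pi\le(\theta-1)|X(S)\cap Y_p|+M.$$

Taking expectations gives $|D|/(2p)\le(\theta-1)k/p+M$. The result follows since $p\le8q$. ||

The two parts of the lemma can be applied to the same subsystem, and this gives the main result.

**Theorem 4.4.** Suppose that problem (1.1) has finitely many feasible integer points, and let $0<\varepsilon\le1$. Then there is a generalized corner polyhedron $[X(I)]$ such that

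i) $|I|\le50\,(50/\varepsilon)^n$,

ii) $|X(I)|\le(1+\varepsilon)^n\,|X(S)|$.

*Proof.* Put $k=|X(S)|$. The case $k=0$ is Proposition 2.1(i), so assume $k\ge1$. Use Lemma 4.3 with $\varepsilon/4$ in place of $\varepsilon$, and put

$$\theta=(1+\varepsilon/4)^n,\qquad M=(40/\varepsilon)^n,\qquad\beta=\frac{\theta-1}{16\,\theta M}.$$

Choose $I\subseteq S$ to minimize $(1+\beta)^{|I|}\,|X(I)|$. Since $S$ is a candidate, $N=|X(I)|$ is finite.

By minimality, dropping any constraint of $I$ admits at least $\beta N$ new points. Lemma 4.3(i) with $q=\lceil\beta N\rceil$ gives

$$|I|\le\tfrac83\big((\theta-1)/\beta+M\big)=\tfrac83(16\theta+1)M\le46\,\theta M\le46\,(50/\varepsilon)^n.$$

Again by minimality, adding any constraint leaves at least $N/(1+\beta)$ points. Each constraint of $S$ is therefore violated by at most $q=\lfloor\beta N\rfloor$ points of $X(I)$. If $q=0$, then $N=k$. Otherwise Lemma 4.3(ii) gives

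$$N-k\le2(\theta-1)k+(1-1/\theta)N.$$

Hence $N\le\theta(2\theta-1)k\le\theta^3k$. Since $(1+\varepsilon/4)^3\le1+\varepsilon$, this proves (ii). ||

For $0<\delta\le1$, the choice $\varepsilon=\delta/(2n)$ shows that $50(100n/\delta)^n$ constraints determine any finite number of solutions within a factor $1+\delta$.

The usual argument with caps of a ball shows that the base in (i) must grow as a power of $1/\varepsilon$.

**Proposition 4.5.** Let $n\ge2$ and $0<\varepsilon\le1$. There is a problem with rational data and finite $X(S)$ in which every $I$ with $|X(I)|\le(1+\varepsilon)^n|X(S)|$ has $|I|\ge(8\varepsilon)^{-(n-1)/2}$.

*Proof.* Let $B$ be the unit ball and $V_n$ its volume, so that $V_{n-1}\le\frac n2V_n$. Since $(1+2\varepsilon)^n-(1+\varepsilon)^n>n\varepsilon$, there is a rational polytope $P\supseteq B$ with

$$(1+\varepsilon)^n\operatorname{vol}P<\big((1+2\varepsilon)^n-n\varepsilon\big)V_n.$$

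Each inequality of $P$ cuts from $(1+2\varepsilon)B$ a cap of height at most $2\varepsilon$ and radius at most $\sqrt{8\varepsilon}$. The volume of such a cap is at most $n\varepsilon V_n(8\varepsilon)^{(n-1)/2}$. Fewer than $(8\varepsilon)^{-(n-1)/2}$ inequalities therefore leave, within that ball, a convex region of volume greater than $(1+\varepsilon)^n\operatorname{vol}P$.

There are only finitely many subsystems, and under dilation the number of integer points in a convex body is asymptotic to its volume. A sufficiently large integer dilate of $P$ is the required problem. ||

## 5. Conclusions

A singly exponential number of constraints decides whether an integer program is feasible. Theorem 4.4 shows that, for each fixed $\varepsilon$, a singly exponential number also determines any finite count of solutions within $(1+\varepsilon)^n$. For $n\ge2$ and small $\varepsilon$, the number required is $\varepsilon^{-\Theta(n)}$. The gap between the exponents $(n-1)/2$ and $n$ has not been closed here.

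For the exact problem, the gain over (1.2) is exponential in $n$ when $k\ge5^n$ and $\log k=O(n^2)$. For small $k$, and for fixed $n$ with $k$ very large, the earlier bounds remain the better ones. The constants $10$ and $50$ have not been optimized.

The slicing directions of Section 3 come from an existence argument, and no efficient method of finding them is given. It would be of interest to have such a method, and also a proof of Theorem 3.4 that avoids complex analysis.
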